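# Integration of Monotone Mappings: The Sets of Values That Force Cyclic Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract** Saks and Yu proved that a monotone mapping with convex domain and finitely many values is a selection of the subdifferential of a convex function. We determine all sets of values for which this conclusion holds on every convex domain. A set $R$ of linear functionals on a real vector space qualifies if and only if no two-dimensional projection of $R$ contains a compact set of positive area. The convex function is then a limit of Riemann sums along segments. For every other $R$ and every $k\ge 2$, some mapping from a convex set into $R$ is $k$-cyclically monotone without being cyclically monotone. We also treat a fixed bounded convex domain with nonempty interior in $\mathbb R^n$. There, for Borel sets $R$ of σ-finite two-dimensional Hausdorff measure, the exact condition is that $R$ meet every two-dimensional $C^{1,1}$ surface in a set of zero area.

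**Keywords** Monotone mappings · Cyclic monotonicity · Fenchel subdifferential · Saks–Yu theorem

**Mathematics Subject Classification (2020)** 26B25 · 47H05 · 28A75 · 91B03

## 1 Introduction

Deciding whether a given mapping consists of subgradients of a convex function is the existence half of the integration problem of Convex Analysis. R.T. Rockafellar [16] showed that this happens exactly when the mapping is cyclically monotone. His condition involves cycles of all lengths, and plane rotations show that the length cannot be bounded in general (see [5]). J.E. Martínez-Legaz [11, Theorem 1], using a technique of P. Kocourek [9], recovered a lower semicontinuous (l.s.c.) convex function on $\mathbb R^n$ from any selection $s$ of its subdifferential. With the normalization $f(x_0)=0$ at a point $x_0\in\operatorname{ri}\operatorname{dom}f$, his formula reads

$$f(x)=\lim_{m\to\infty}\frac1m\Big\langle x-x_0,\sum_{i=0}^{m-1}s\Big(x_0+\frac im(x-x_0)\Big)\Big\rangle. \tag{1}$$

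Unlike Rockafellar's supremum, this expression is finite for every monotone mapping $s$ on a convex set. It is therefore natural to ask when monotonicity alone makes (1) an integral of $s$.

The same question arises in mechanism design, where cyclic monotonicity characterizes the allocation rules that can be implemented truthfully, as J.-C. Rochet [15] observed. M. Saks and L. Yu [18], extending results published in [6], proved that monotonicity suffices when the domain is convex and there are finitely many values. The role of the domain was studied further by I. Ashlagi, M. Braverman, A. Hassidim and D. Monderer [4] and by A. Kushnir and L. Lokutsievskiy [10]. With infinitely many values the theorem can fail. The criteria of R. Müller, A. Perea and S. Wolf [13] and of A. Archer and R. Kleinberg [3] then add the hypothesis that integrals around closed paths vanish. To our knowledge, the sets of values for which this hypothesis is superfluous have not been identified.

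In this paper we identify them, in every real vector space and without topological or measurability assumptions. They are the sets none of whose two-dimensional projections contains a compact set of positive area (Theorem 2). The theorem is also a dichotomy: for a given set of values, either cycles of length two suffice on all convex domains, or no bound on the length suffices. Sufficiency comes from a sharp bound on the circulation of a monotone mapping in terms of the area of its range. It uses the parametrization of monotone graphs by resolvents, in the spirit of G. Alberti and L. Ambrosio [2]. The main point is necessity, since a set of positive area may be totally disconnected, whereas the mapping must be defined at every point of a convex set. We construct it as a twisted nearest point mapping. The twist is supplied by Nguyen Xuan Uy's theorem on Lipschitz holomorphic functions [14], and the squared distance is replaced by expression (1).

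Throughout, $X$ is a real vector space and $X'$ is its algebraic dual. Given $C\subseteq X$ and $k\ge2$, a mapping $s:C\to X'$ is *$k$-cyclically monotone* if

$$\sum_{i=1}^k\langle x_{i+1}-x_i,s(x_i)\rangle\le0\qquad\text{whenever }x_1,\dots,x_k\in C,\quad x_{k+1}=x_1.$$

It is *monotone* if this holds for $k=2$, and *cyclically monotone* if it holds for all $k$. For a subset $E$ of a Euclidean space, $|E|$ denotes its *inner* Lebesgue measure, that is, the supremum of the measures of its compact subsets. We write $\mathcal H^d$ for Hausdorff measure and follow [7, 17] for monotone operators.

Section 2 proves the circulation bound and the resulting integration formula. Section 3 contains the characterization and its meaning for allocation rules. Section 4 considers a fixed bounded convex domain with nonempty interior in $\mathbb R^n$. There we obtain an exact answer for Borel sets of σ-finite $\mathcal H^2$ measure; for other Borel sets we give a necessary condition and a different sufficient one.

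## 2 Integration of Monotone Mappings Defined on Convex Sets

For a mapping $s$ on a convex set that is monotone, or continuous in a Euclidean space, put

$$I_s(x,y):=\int_0^1\langle y-x,s(x+t(y-x))\rangle\,dt,\qquad \omega_s(x,y,z):=I_s(x,y)+I_s(y,z)+I_s(z,x).$$

Clearly $I_s(y,x)=-I_s(x,y)$. If $s$ is monotone, the integrand is nondecreasing. Hence the limit in (1) equals $I_s(x_0,x)$, and

$$I_s(x,y)\ge\langle y-x,s(x)\rangle. \tag{2}$$

For a Lipschitz field $w$ on $\mathbb R^2$, Green's formula expresses $\omega_w(x,y,z)$, up to sign, as the integral of $\operatorname{curl}w:=\partial_1w_2-\partial_2w_1$ over the triangle with vertices $x,y,z$.

We shall use Mignot's theorem ([12]; see also [2]). It says that a maximal monotone operator $T$ on $\mathbb R^n$ is differentiable at almost every interior point $x$ of its domain. This means that $T(x)$ is a singleton and, for some matrix $M$,

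$$\sup_{y^*\in T(y)}\|y^*-T(x)-M(y-x)\|=o(\|y-x\|).$$

**Theorem 1** *Let $\Delta\subset\mathbb R^2$ be a nondegenerate closed triangle with vertices $a,b,c$, and let $s:\Delta\to\mathbb R^2$ be monotone. Let $A$ be the set of interior points of $\Delta$ at which $s$ has a nonsymmetric derivative. Then, with the convention $0\cdot\infty=0$,*

$$|\omega_s(a,b,c)|\le2\sqrt{|A|\,|s(A)|}. \tag{3}$$

*Proof* Add the normal cone operator of $\Delta$ to a maximal monotone extension of $s$. By [17, Corollary 12.44], this gives a maximal monotone extension $T$ of $s$ with domain $\Delta$. For $\lambda>0$ set

$$J:=(\mathrm{Id}+\lambda T)^{-1},\qquad T_\lambda:=\lambda^{-1}(\mathrm{Id}-J).$$

Both mappings are monotone and Lipschitz on $\mathbb R^2$, and $T_\lambda(z)\in T(J(z))$.

Let $Z$ be the set of $z\in\Delta$ at which $J$ is differentiable and $\operatorname{curl}T_\lambda(z)\ne0$. For $z\in Z$, write $P:=DJ(z)$ and $Q:=DT_\lambda(z)$. The symmetric parts of $P$ and $Q$ are positive semidefinite. So is that of $P^\top Q$, by the monotonicity of $T$. Every $2\times2$ matrix $M$ satisfies

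$$\det M=\det\frac{M+M^\top}2+\frac{(M_{21}-M_{12})^2}4. \tag{4}$$

Since $P^\top Q=Q-\lambda Q^\top Q$ has the same skew part as $Q$, we obtain

$$(\operatorname{curl}T_\lambda)^2\le4\det P\det Q\quad\text{on }Z. \tag{5}$$

In particular, both determinants are positive on $Z$.

The mappings $J$ and $T_\lambda$ are maximal monotone, so their fibers are convex. A convex fiber containing a point with invertible derivative is a singleton. Thus both mappings are injective on $Z$, and the area formula gives

$$|J(E)|=\int_E\det P,\qquad |T_\lambda(E)|=\int_E\det Q\qquad\text{for measurable }E\subseteq Z. \tag{6}$$

Let $N\subset\Delta$ be a Borel null set, containing the boundary of $\Delta$, outside which $T$ is differentiable. By (6), the set $Z':=Z\setminus J^{-1}(N)$ has full measure in $Z$. For $z\in Z'$ we have $T_\lambda(z)=s(J(z))$ and $P^\top Q=P^\top Ds(J(z))P$. This matrix is not symmetric, so $J(z)\in A$. Green's formula, (5), (6) and the Cauchy–Schwarz inequality now yield

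$$|\omega_{T_\lambda}(a,b,c)|\le2\sqrt{|J(Z')|\,|T_\lambda(Z')|}\le2\sqrt{|A|\,|s(A)|}.$$

It remains to let $\lambda\to0$. For $z\in\Delta$, the vectors $T_\lambda(z)$ converge to the element $T^0(z)$ of least norm in $T(z)$, and $\|T_\lambda(z)\|\le\|T^0(z)\|$ [7, Proposition 2.6]. On $[a,b]$, the function $\langle b-a,T_\lambda(\cdot)\rangle$ lies between its values at the endpoints, so it is bounded uniformly in $\lambda$. By the monotonicity of $T$, its limit agrees with the monotone function $\langle b-a,s(\cdot)\rangle$ at every continuity point of the latter in the open segment. Hence $I_{T_\lambda}(a,b)\to I_s(a,b)$. The same holds on the other two sides. □

The constant in (3) is optimal, since equality holds for the rotation through a right angle.

For $u,v\in X$, define the *two-dimensional projection*

$$\pi_{u,v}:X'\to\mathbb R^2,\qquad \pi_{u,v}(x^*):=(\langle u,x^*\rangle,\langle v,x^*\rangle).$$

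We call $R\subseteq X'$ *thin* if $|\pi_{u,v}(R)|=0$ for all $u,v\in X$. Sets of cardinality less than that of the continuum are thin. So are $\mathcal H^2$-null subsets of the topological dual of a normed space, for instance countable unions of rectifiable curves.

Theorem 1 gives an estimate in which the dimension does not appear.

**Corollary 1** *Let $C\subseteq X$ be convex, $x_0\in C$, and $s:C\to X'$ be monotone. Define $f:C\to\mathbb R$ by* (1), *and suppose that*

$$\varepsilon:=\sup_{u,v\in C-x_0}\sqrt{2\,|\pi_{u,v}(s(C))|}$$

*is finite. Then there is a convex function $g:C\to\mathbb R$ such that $f\le g\le f+\varepsilon$ and*

$$g(y)\ge g(x)+\langle y-x,s(x)\rangle-\varepsilon\qquad\forall x,y\in C. \tag{7}$$

*In particular, if $s(C)$ is thin, then $f$ is convex and $s$ is a selection of its subdifferential.*

*Proof* Given $x,y\in C$, put $u:=x-x_0$ and $v:=y-x_0$. On the triangle with vertices $0,e_1,e_2$, which has area $1/2$, define

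$$\sigma(t_1,t_2):=\pi_{u,v}\big(s(x_0+t_1u+t_2v)\big). \tag{8}$$

This mapping is monotone, and

$$\omega_\sigma(0,e_1,e_2)=\omega_s(x_0,x,y)=f(x)+I_s(x,y)-f(y).$$

By (2) and (3), $f(x)+\langle y-x,s(x)\rangle\le f(y)+\varepsilon$. Therefore the convex function

$$g(y):=\sup_{x\in C}\{f(x)+\langle y-x,s(x)\rangle\}$$

satisfies $f\le g\le f+\varepsilon$. Its definition and the inequality $f(x)\ge g(x)-\varepsilon$ give (7). □

To pass to boundary points and to multivalued operators we use the following fact, which is essentially the case $\varepsilon=0$ of [11, Theorem 2].

**Lemma 1** *Let $D\subseteq\mathbb R^n$ be nonempty, convex and relatively open. Let $s$ be a selection of the subdifferential of a convex function $f:D\to\mathbb R$, and let $\bar f$ be the l.s.c. hull of the extension of $f$ by $+\infty$. If $x\in\operatorname{cl}D$ and $\langle x-y,x^*-s(y)\rangle\ge0$ for all $y\in D$, then $x^*\in\partial\bar f(x)$.*

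*Proof* For $y\in D$ and $0<t<1$, the point $y_t:=y+t(x-y)$ belongs to $D$, and

$$f(y_t)\le f(y)+t\langle x-y,s(y_t)\rangle\le f(y)+t\langle x-y,x^*\rangle.$$

Letting $t\to1$ gives $\bar f(x)+\langle y-x,x^*\rangle\le f(y)$. The value $\bar f(x)$ is finite, because $f$ has an affine minorant. The left side is thus an affine minorant of $f$, and hence of $\bar f$. □

**Corollary 2** *Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone. If some selection of $T$ on $\operatorname{ri}\operatorname{Dom}T$ has thin range, then $T$ is the subdifferential of a l.s.c. proper convex function.*

*Proof* The set $D:=\operatorname{ri}\operatorname{Dom}T$ is convex and its closure contains $\operatorname{Dom}T$ [17, Theorem 12.41]. Corollary 1 and Lemma 1 give $T\subseteq\partial\bar f$, and maximality gives equality. □

The next consequence will be needed in Section 4. It can also be deduced from Alberti's rank one theorem [1, 2], because a monotone matrix of rank one is symmetric.

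**Corollary 3** *Let $C\subseteq\mathbb R^n$ be convex with nonempty interior $D$, and let $s:C\to\mathbb R^n$ be monotone. If $Ds$ is symmetric almost everywhere in $D$, then $s$ is cyclically monotone.*

*Proof* Fix $x_0,x,y\in D$. By Fubini's theorem, for almost every small $h\in\mathbb R^n$ the mapping (8) associated with $x_0+h,x+h,y+h$ has a symmetric derivative almost everywhere. For these $h$, Theorem 1 gives $\omega_s(x_0+h,x+h,y+h)=0$.

Put $\varphi_h(t):=\langle y-x,s(x+h+t(y-x))\rangle$. Since $s$ is monotone and locally bounded in $D$, there is a constant $L$ such that, for small $h$,

$$(t-\tau)(\varphi_h(t)-\varphi_0(\tau))\ge-L\|h\|\qquad\forall t,\tau\in[0,1].$$

Consequently $\varphi_h(t)\to\varphi_0(t)$ at every continuity point $t\in(0,1)$ of $\varphi_0$. Dominated convergence gives $I_s(x+h,y+h)\to I_s(x,y)$, and likewise on the other sides. Thus $\omega_s(x_0,x,y)=0$.

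By (2), the function $f:=I_s(x_0,\cdot)$ satisfies $f(y)\ge f(x)+\langle y-x,s(x)\rangle$ on $D$. It is therefore convex, and Lemma 1 shows that $s(x)\in\partial\bar f(x)$ for every $x\in C$. □

## 3 A Characterization of the Sets of Values That Force Cyclic Monotonicity

Our main result says that thinness is exactly the right hypothesis in Corollary 1, and that no finite order of cyclic monotonicity compensates for its absence.

**Theorem 2** *For every real vector space $X$ and every $R\subseteq X'$, the following statements are equivalent:*

(i) *$R$ is thin.*

(ii) *For every convex $C\subseteq X$, every monotone $s:C\to R$ and every $x_0\in C$, formula* (1) *defines a convex function on $C$ whose subdifferential has $s$ as a selection.*

(iii) *Every monotone mapping from a convex subset of $X$ into $R$ is cyclically monotone.*

(iv) *There is $k\ge2$ such that every $k$-cyclically monotone mapping from a convex subset of $X$ into $R$ is cyclically monotone.*

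The proof relies on the theorem of Nguyen Xuan Uy [14]: *if $K_0\subset\mathbb C$ is compact and has positive area, there is a bounded nonconstant Lipschitz function $F:\mathbb C\to\mathbb C$ that is holomorphic outside $K_0$.* We use it in the following form.

**Lemma 2** *Let $K_0\subset\mathbb R^2$ be compact with $|K_0|>0$, and let $\eta>0$. There is an $\eta$-Lipschitz field $w:\mathbb R^2\to\mathbb R^2$ whose curl vanishes outside $K_0$ and is nonzero on a set of positive measure.*

*Proof* Write Uy's function as $F=F_1+iF_2$. The Cauchy–Riemann equations say that the fields $(F_1,-F_2)$ and $(F_2,F_1)$ have zero curl, so both curls vanish outside $K_0$. If both vanished almost everywhere, $F$ would be entire by Weyl's lemma, and hence constant. Take a small multiple of a field for which this does not happen. □

Only the case $n=2$ of the next proposition, in which $\gamma$ is absent, is needed for Theorem 2. The general case will be used in Section 4. By $C^{1,1}$ we mean differentiable with Lipschitz derivative.

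**Proposition 1** *Let $n,k\ge2$, let $\gamma:\mathbb R^2\to\mathbb R^{n-2}$ be $C^{1,1}$, and put $\Gamma(p):=(p,\gamma(p))$. For every compact $K\subset\mathbb R^2$ with $|K|>0$, there are an open ball $U\subset\mathbb R^n$ and a $k$-cyclically monotone mapping $s:U\to\Gamma(K)$ that is not cyclically monotone on any neighborhood of the center of $U$.*

*Proof* Set $\eta:=1/(36k)$.

*Step 1: definition of $s$.* At every density point $a$ of $K$ one has $\operatorname{dist}(z,K)=o(\|z-a\|)$ as $z\to a$. Hence there are $r>0$ and a compact set $K_0\subseteq K$, of positive area and diameter at most $r$, such that

$$\operatorname{dist}(z,K)\le\eta\|z-a\|\qquad\text{if }a\in K_0\text{ and }\|z-a\|\le2r. \tag{9}$$

Take $w$ from Lemma 2 and put $S:=\mathrm{Id}+w$. Fix a density point $a_0$ of $K$, belonging to $K_0$, at which $w$ has a nonsymmetric derivative.

Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{n-2}$. When $\|x''\|\operatorname{Lip}(D\gamma)\le\eta$, define the plane field

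$$v_x(p):=S(p)-D\Gamma(p)^\top x=p+w(p)-x'-D\gamma(p)^\top x''.$$

The mapping $v_x-\mathrm{Id}$ is $2\eta$-Lipschitz. Thus $v_x$ is monotone and has a unique zero $z(x)$, and $(1-2\eta)\|z(x)-a_0\|\le\|v_x(a_0)\|$. We can therefore choose a ball $U$ centered at $\bar x:=(S(a_0),0)$ on which $v_x$ is defined and $\|z(x)-a_0\|\le r$.

Since $D\Gamma^\top x$ is the gradient of $\langle x,\Gamma(\cdot)\rangle$, we have

$$\langle x,\Gamma(q)-\Gamma(p)\rangle=I_S(p,q)-I_{v_x}(p,q). \tag{10}$$

The fields $v_x$, $S$ and $w$ differ by gradients, so they have the same circulation around any triangle $\Delta$. By Green's formula, its modulus is at most $2\eta|\Delta\cap K_0|$.

For $x\in U$, apply formula (1) to $v_x$ with base point $z(x)$, obtaining

$$\psi_x(q):=I_{v_x}(z(x),q).$$

This function is continuous, increases strictly along every ray from $z(x)$, and satisfies

$$\tfrac{1-2\eta}2\|q-z(x)\|^2\le\psi_x(q)\le\tfrac{1+2\eta}2\|q-z(x)\|^2.$$

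Let $p(x)$ be a minimizer of $\psi_x$ over $K$, and set $s(x):=\Gamma(p(x))$. The preceding bounds imply

$$\|p(x)-z(x)\|\le2\operatorname{dist}(z(x),K). \tag{11}$$

*Step 2: a change of base point.* We claim that

$$I_{v_x}(p(x),q)\ge0\qquad\forall x\in U,\ \forall q\in K. \tag{12}$$

Fix $x$ and omit it from the notation. If $z\in K$, then $p=z$ and the claim is clear. Assume that $z\notin K$, and put $\mu:=\psi(p)>0$.

We first show that $\psi$ is differentiable, with gradient $v(b)$, at every point $b$ with $\psi(b)\le\mu$. Let $\Delta_h$ be the triangle with vertices $z,b,b+h$. Then

$$|\psi(b+h)-\psi(b)-I_v(b,b+h)|\le2\eta|\Delta_h\cap K|.$$

Fix $\theta\in(0,1)$. On the compact segment $[z,z+\theta(b-z)]$ we have $\psi<\mu$, so this segment misses $K$. For small $h$, the triangle $z+\theta(\Delta_h-z)$ misses $K$ too. Therefore

$$|\Delta_h\cap K|\le(1-\theta^2)|\Delta_h|\le(1-\theta^2)\|b-z\|\,\|h\|.$$

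Since $\theta$ is arbitrary, $|\Delta_h\cap K|=o(\|h\|)$. As $I_v(b,b+h)=\langle h,v(b)\rangle+O(\|h\|^2)$, the differentiability assertion follows.

Now let $q\in K$, and put $p_t:=p+t(q-p)$ and

$$\varphi(t):=I_v(p,p_t)=\int_0^t\langle q-p,v(p_\tau)\rangle\,d\tau.$$

The function $\varphi$ is convex and $\varphi(0)=0$. Suppose that $\varphi(1)<0$. Then $\varphi<0$ on $(0,1]$ and $\varphi'(0)<0$. Since $\nabla\psi(p)=v(p)$, it follows that $\psi(p_t)<\mu$ for small $t>0$. On the other hand, $\psi(q)\ge\mu$. There is therefore a first $t_0\in(0,1]$ with $\psi(p_{t_0})=\mu$. On $[0,t_0]$ we have $\psi(p_t)\le\mu$, so the derivative of $t\mapsto\psi(p_t)$ is $\varphi'(t)$. Hence

$$\varphi(t_0)=\psi(p_{t_0})-\psi(p)=0.$$

This contradiction proves (12).

*Step 3: $s$ is $k$-cyclically monotone.* Let $x_1,\dots,x_k\in U$ and $x_{k+1}=x_1$. Write $p_i:=p(x_i)$, $z_i:=z(x_i)$ and $v_i:=v_{x_i}$. After summation by parts and reversal of the cycle, the required inequality becomes

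$$\Sigma:=\sum_{i=1}^k\langle x_i,\Gamma(p_{i+1})-\Gamma(p_i)\rangle\le0.$$

By (10),

$$\Sigma=\sum_{i=1}^kI_S(p_i,p_{i+1})-\sum_{i=1}^kI_{v_i}(p_i,p_{i+1}). \tag{13}$$

Let $P$ be the convex hull of the points $p_i$. If $P\cap K_0=\emptyset$, the first sum vanishes, because it equals $\sum_i\omega_S(p_1,p_i,p_{i+1})$. In this case (12) gives $\Sigma\le0$.

Otherwise, choose $a\in P\cap K_0$. Put $\ell_i:=\|p_{i+1}-p_i\|$ and $L:=\sum_i\ell_i$, so that $\operatorname{diam}P\le L$. Since $\|z_i-a\|\le2r$, inequalities (9) and (11) give

$$\|p_i-z_i\|\le2\eta\|z_i-a\|\le2\eta(\|p_i-z_i\|+L).$$

Thus $\|p_i-z_i\|\le4\eta L$, and $\|v_i(p_i)\|\le8\eta L$. Consequently,

$$I_{v_i}(p_i,p_{i+1})\ge\tfrac{1-2\eta}2\ell_i^2-\|v_i(p_i)\|\ell_i\ge\tfrac14\ell_i^2-8\eta L\ell_i.$$

The first sum in (13) does not change when $S$ is replaced by $w-w(a)$, whose norm on $P$ is at most $\eta L$. Using $\sum_i\ell_i^2\ge L^2/k$, we conclude that

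$$\Sigma\le\eta L^2+8\eta L^2-\frac{L^2}{4k}=0.$$

*Step 4: $s$ is not cyclically monotone near $\bar x$.* We have $z(x',0)=S^{-1}(x')$. This mapping is differentiable at $S(a_0)$, with the nonsymmetric derivative $M:=(\mathrm{Id}+Dw(a_0))^{-1}$. Since $a_0$ is a density point of $K$, inequality (11) gives

$$p(x',0)-z(x',0)=o(\|x'-S(a_0)\|).$$

Hence $t^{-1}\big(p(S(a_0)+th,0)-a_0\big)\to Mh$ as $t\downarrow0$, for every $h\in\mathbb R^2$. If $s$ were cyclically monotone near $\bar x$, passing to the limit in each cycle would show that $M$ is cyclically monotone. It would then be a gradient, and hence symmetric. □

*Proof of Theorem 2* Corollary 1 gives (i) ⇒ (ii). Adding subgradient inequalities gives (ii) ⇒ (iii), and (iii) is the case $k=2$ of (iv).

Suppose that (i) fails, and let $k\ge2$. There are $u,v\in X$ and a compact set $K\subseteq\pi_{u,v}(R)$ of positive area. The vectors $u,v$ are linearly independent, since otherwise the range of $\pi_{u,v}$ would lie in a line. Choose $\rho:K\to R$ with $\pi_{u,v}\circ\rho=\mathrm{Id}$, and let $p:U\to K$ be the mapping given by Proposition 1 for $n=2$. On the convex set $C:=\{t_1u+t_2v:t\in U\}$ define

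$$s(t_1u+t_2v):=\rho(p(t)).$$

The cycle sums of $s$ equal the corresponding cycle sums of $p$. Thus $s$ is $k$-cyclically monotone but not cyclically monotone. Since $k$ was arbitrary, (iv) fails. □

We now translate Theorem 2 into the setting of [18]. Let $O$ be a set of outcomes and $X$ a vector space of real functions on $O$, called valuations. For $C\subseteq X$, a rule $\phi:C\to O$ is *weakly monotone* if

$$u(\phi(u))+v(\phi(v))\ge u(\phi(v))+v(\phi(u))\qquad\forall u,v\in C.$$

It is *implementable* if there is a payment function $P:C\to\mathbb R$ such that

$$u(\phi(u))-P(u)\ge u(\phi(v))-P(v)\qquad\forall u,v\in C.$$

We say that $(O,X)$ has the *Saks–Yu property* if every weakly monotone rule on every convex subset of $X$ is implementable.

**Corollary 4** *The pair $(O,X)$ has the Saks–Yu property if and only if $|\{(u(o),v(o)):o\in O\}|=0$ for all $u,v\in X$. In particular:*

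(i) *If $X=\mathbb R^O$, the property holds if and only if $O$ has cardinality less than that of the continuum.*

(ii) *If $O$ is a compact metric space and $X$ consists of all continuous functions, it holds if and only if $O$ is countable.*

(iii) *If $O$ is a metric space and $X$ consists of all $\alpha$-Hölder functions, $0<\alpha\le1$, it holds whenever $\mathcal H^{2\alpha}(O)=0$. For $O=[0,1]$ it holds if and only if $\alpha>1/2$.*

*Proof* Let $R\subseteq X'$ be the set of evaluations at points of $O$, and let $s(u)$ be evaluation at $\phi(u)$. Weak monotonicity of $\phi$ is monotonicity of $s$. The inequalities defining implementability are the subgradient inequalities for $f(u):=u(\phi(u))-P(u)$. The first assertion therefore follows from Theorem 2.

For (i), a compact set of positive area has the cardinality of the continuum, and every set of at least that cardinality can be mapped onto a square. For (ii), an uncountable compact metric space contains a Cantor set, and a continuous mapping of that set onto a square extends to $O$ by Tietze's theorem. For (iii), an $\alpha$-Hölder image of an $\mathcal H^{2\alpha}$-null set is $\mathcal H^2$-null, whereas Hilbert's square-filling curve is $1/2$-Hölder. □

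## 4 Integration of Monotone Mappings on a Fixed Domain in $\mathbb R^n$

The counterexamples in the proof of Theorem 2 have two-dimensional domains. In this section the domain is a given bounded convex set with nonempty interior. For $n=2$, Corollary 1 and Proposition 1 show that monotonicity forces cyclic monotonicity exactly when $|R|=0$. In higher dimensions, the second order geometry of $R$ matters.

By a $C^1$ *surface*, respectively a $C^{1,1}$ *surface*, we mean an orthogonal image of the graph of a mapping $\mathbb R^2\to\mathbb R^{n-2}$ of that class.

**Theorem 3** *Let $n\ge3$, let $C\subset\mathbb R^n$ be bounded and convex with nonempty interior, and let $R\subseteq\mathbb R^n$ be a Borel set. Consider the following statements:*

(a) *$\mathcal H^2(R\cap M)=0$ for every $C^1$ surface $M$.*

(b) *Every monotone mapping $s:C\to R$ is cyclically monotone.*

(c) *For some $k\ge2$, every $k$-cyclically monotone mapping $s:C\to R$ is cyclically monotone.*

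(d) *$\mathcal H^2(R\cap M)=0$ for every $C^{1,1}$ surface $M$.*

*Then* (a) ⇒ (b) ⇒ (c) ⇒ (d). *If $R$ has σ-finite $\mathcal H^2$ measure, then* (b), (c) *and* (d) *are equivalent.*

*Proof* The implication (b) ⇒ (c) is trivial. If (d) fails, then, after an orthogonal change of coordinates, $R$ contains a set $\Gamma(K)$ as in Proposition 1. Compose the mapping given by that proposition with a positive homothety that sends $C$ into $U$ and an interior point of $C$ to the center of $U$. Doing so for every $k$ disproves (c).

Suppose now that $s:C\to R$ is monotone but not cyclically monotone. We shall disprove (a), and also (d) in the σ-finite case. Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{n-2}$ and $\Pi x:=x'$.

By Mignot's theorem and Corollary 3, after permuting coordinates we have $\partial_1s_2\ne\partial_2s_1$ on a set of positive measure. By (4), the upper left $2\times2$ block of $Ds$ is invertible there. An almost everywhere differentiable mapping agrees with a $C^1$ mapping $g$ outside a set of arbitrarily small measure [8, 3.1.16], and the two derivatives agree almost everywhere on the coincidence set. Applying the inverse function theorem at a suitable density point, we obtain a ball $V$ and a compact set $A\subset V\cap C$ such that:

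- $|A|>0$ and $s=g$ on $A$;
- $g$ is Lipschitz on $V$;
- $\Theta(x):=(\Pi g(x),x'')$ is a bi-Lipschitz $C^1$ diffeomorphism of $V$ onto an open set.

For $c\in\mathbb R^{n-2}$, let $A_c:=\{x\in A:x''=c\}$. The set $s(A_c)$ is the image of the compact set $\Pi s(A_c)$ under $p\mapsto g(\Theta^{-1}(p,c))$. The first two coordinates of this mapping are $p$, so, after a cutoff, $s(A_c)$ lies in a $C^1$ surface. Moreover, $\mathcal H^2(s(A_c))>0$ whenever $\mathcal H^2(A_c)>0$. By Fubini's theorem,

$$\int\mathcal H^2(s(A_c))\,dc>0. \tag{14}$$

In particular, (a) fails.

Assume in addition that the restriction $\nu$ of $\mathcal H^2$ to $R$ is σ-finite. Consider the compact set $E:=\{(s(x),x''):x\in A\}$ and its sections $E_y:=\{c:(y,c)\in E\}$. By (14) and Fubini's theorem, $|E_y|>0$ on a set of positive $\nu$-measure. A second application gives

$$\int\nu\Big(\bigcap_{j=0}^{n-2}s(A_{c_j})\Big)\,dc_0\cdots dc_{n-2}=\int|E_y|^{n-1}\,d\nu(y)>0.$$

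Almost every tuple $(c_0,\dots,c_{n-2})$ is affinely independent. We may thus fix such a tuple for which the compact set $Q:=\bigcap_js(A_{c_j})\subseteq R$ has positive $\mathcal H^2$ measure.

For $y\in Q$, put $X_j(y):=\Theta^{-1}(y',c_j)$. Then $X_j(y)\in A$ and $s(X_j(y))=y$. Both $X_j(y)$ and $y$ are Lipschitz functions of $y'$. For $y,z\in Q$, monotonicity gives $\langle X_l(z)-X_j(y),z-y\rangle\ge0$. Hence, for some constant $L$,

$$\langle X_j(y)-X_l(y),z-y\rangle\le\langle X_l(z)-X_l(y),z-y\rangle\le L\|z'-y'\|^2.$$

Using this with the index pairs $(j,0)$ and $(0,j)$, we find

$$\big|\langle\Pi(X_j(y)-X_0(y)),z'-y'\rangle+\langle c_j-c_0,z''-y''\rangle\big|\le L\|z'-y'\|^2.$$

The vectors $c_j-c_0$, $1\le j\le n-2$, form a basis of $\mathbb R^{n-2}$. There are therefore a constant $L_1$ and a Lipschitz matrix valued function $B$ on $\Pi Q$ such that

$$\|z''-y''-B(y')(z'-y')\|\le L_1\|z'-y'\|^2\qquad\forall y,z\in Q.$$

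These are the hypotheses of Whitney's extension theorem in the class $C^{1,1}$ [19, Chapter VI, Theorem 4]. Thus $y'\mapsto y''$ extends from $\Pi Q$ to a $C^{1,1}$ mapping on $\mathbb R^2$. Its graph contains $Q$, so (d) fails. □

A single example shows that (a) is not necessary for (b), and that (d) is not sufficient without σ-finiteness.

**Proposition 2** *Let $n=3$ and let $C$ be as in Theorem* 3. *There is a closed set $R$ that satisfies* (d) *but not* (b). *It is a union of surfaces, each of which is of class $C^{1,\alpha}$ for all $\alpha<1$ and, taken as the set of values, satisfies* (b).

*Proof* For $j\ge1$, put $\kappa_j:=j$ if $j$ is a factorial and $\kappa_j:=0$ otherwise. Let $b_j:=4^{-j^2}$ and $\lambda_j:=\sqrt{\kappa_j/b_j}$. For $\xi\in\{-1,1\}^{\mathbb N}$ define

$$g_\xi(t):=\sum_{j\ge1}\xi_jb_j(2+\sin\lambda_jt),$$

and denote the $j$th partial sum by $g_\xi^j$. All these functions are $1$-Lipschitz, and $|g_\xi-g_\xi^j|\le4b_{j+1}$. The latter bound shows that $g_\xi(t)$ increases with $\xi$ in the lexicographic order. Since $\sum_jb_j\lambda_j^{1+\alpha}<\infty$ for $0<\alpha<1$, each $g_\xi$ is of class $C^{1,\alpha}$. Let $G\subset\mathbb R^2$ be the union of the graphs of the functions $g_\xi$, which is closed, and set

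$$R:=\{(t,u,q):(t,q)\in G,\ u\in\mathbb R\}.$$

To verify (d), let $h$ be a $C^{1,1}$ function on a compact interval, and take $j=m!$ with $m$ large. The set where $|\sin\lambda_jt|<m^{-1/2}$ has measure $O(m^{-1/2})$. Its complement consists of $O(\lambda_j)$ intervals. Since $\sum_{i<j}\kappa_i\le2j/m$, on each of these intervals $(g_\xi^j-h)''$ has constant sign and modulus at least $1$ almost everywhere. The part of such an interval where $|g_\xi^j-h|\le4b_{j+1}$ therefore has measure $O(\sqrt{b_{j+1}})$. There are $2^j$ partial sums $g_\xi^j$, so

$$|\{t:(t,h(t))\in G\}|=O\big(m^{-1/2}+2^j\lambda_j\sqrt{b_{j+1}}\big)=O\big(m^{-1/2}+2^{-j}\sqrt j\big).$$

Letting $m\to\infty$ shows that this set is null.

The set $\{q:(h(q),q)\in G\}$ is null as well. Near a point where $h'\ne0$, this follows by inverting $h$. On an interval where $|h'|\le1/2$, each function $q-g_\xi^j(h(q))$ has derivative at least $1/2$, so the measure in question is at most $16\cdot2^jb_{j+1}\to0$. Taking $h$ constant, we also get $|G|=0$. Every $C^{1,1}$ surface is locally a $C^{1,1}$ graph over one of the three coordinate planes, so these facts and Fubini's theorem prove (d). Each surface $\{(t,u,g_\xi(t))\}$ has σ-finite area and lies in $R$, and hence satisfies (b) by Theorem 3.

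It remains to show that $R$ does not satisfy (b). For $c\in(0,1)$, let $\xi(c)$ be obtained from the binary digits of $c$ by replacing $0$ with $-1$. For $p\in\mathbb R^2$ put

$$W(p,c):=\tfrac32\|p\|^2-\int_0^cg_{\xi(\tau)}(p_1)\,d\tau.$$

Since $|\int_0^c\xi_j(\tau)\,d\tau|\le2^{-j}$ and $\sum_j2^{-j}\kappa_j\le2$, the function $W(\cdot,c)$ is $C^2$ and strongly convex. The function $W(p,\cdot)$ is concave, with supergradient $-g_{\xi(c)}(p_1)$ at $c$. Adding the corresponding subgradient and supergradient inequalities shows that

$$(p,c)\longmapsto\big(\nabla_pW(p,c)+(-p_2,p_1),\ g_{\xi(c)}(p_1)\big) \tag{15}$$

is monotone; the rotation term contributes zero.

For $x=(x',c)\in\mathbb R^2\times(0,1)$, strong monotonicity provides a unique solution $p$ of $\nabla_pW(p,c)+(-p_2,p_1)=x'$. Define $s(x):=(p,g_{\xi(c)}(p_1))\in R$. The monotonicity inequalities for $s$ are the same as those for (15). For fixed $c$, the mapping $x'\mapsto p$ is $C^1$ with an everywhere nonsymmetric derivative, so $s$ is not cyclically monotone on any nonempty open set. Composing $s$ with a positive homothety that sends $C$ into $\mathbb R^2\times(0,1)$ completes the proof. □
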